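# How Far Can One Wrong Prior Spread? Sharp Damage Bounds and Amplification by Correct Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal structure learner that must keep a wrongly directed edge compensates by adding spurious edges. This paper asks how many spurious edges one wrong prior can cause, and whether correct priors reduce that number. For networks of maximum degree Δ and sufficient data, the answer depends on the score. Under Gaussian BIC, we determine the worst case exactly. It is (Δ−1)²(Δ+2)/2 for a lone wrong prior, whatever the size of the network. Correct priors amplify it: with k priors of which one is wrong, it grows as k²Δ³/2, within a factor 1+O(1/Δ) of the worst case when all k are wrong. Under BIC for binary variables, the worst case is exponential in k, and we determine its exponent. Under least squares, a lone wrong prior can create about n²/4 spurious edges on n nodes of degree at most three. We also show that the quasi-circle detector can flag every correct prior and miss the wrong one. Finally, a data-free screening rule bounds the amplification while keeping almost half of the priors.

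## I. Introduction

Causal structure learning (CSL) is often given a list of edges that its output must contain. These hard priors come from experts, knowledge bases or language models, and some of them are wrong. Chen et al. [1] observed that a prior which reverses the causal order makes the learner add edges. The added edges close *quasi-circles*, pairs of directed paths that share only their endpoints. Their detector suspects any prior lying in a three-node quasi-circle, that is, a triangle. They also measure experimentally how many correct priors are needed to offset a given number of wrong ones.

However, this leaves the size of the damage open. Can one wrong edge corrupt an arbitrarily large sparse network? Does surrounding it with correct priors limit the harm?

This paper answers both questions. Let the true network have maximum degree at most $\Delta\ge3$, and let one of $k$ priors be wrong. Throughout, put

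$$d=\Delta-2,\qquad b=kd+2,\qquad \beta=b(\Delta-1)+1,$$

$$F=F(k,\Delta)=\tfrac12\,kb(\Delta-1)^2+bd+k. \tag{1}$$

The largest possible number of spurious edges is then:

- exactly $F$ under Gaussian BIC (Theorem 1);
- $2^\beta$, up to a factor $O(\beta)$, under binary BIC (Theorem 3);
- of order $n^2$ under least squares, already for $k=1$ and $\Delta=3$ (Theorem 4).

Under BIC, correct priors alone cost nothing, and a wrong prior alone does bounded damage. The growth in $k$ comes from their interaction. The learner's cheap repair is to move one node later in the order, and correct priors force other nodes to move with it.

Section II reviews earlier work, and Section III sets up the problem. Section IV proves the bounds. Section V treats detection and screening. Section VI gives numerical values and open questions, and Section VII concludes.

## II. Motivation

### A. Scores and Variable Orders

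Each order of the variables determines a smallest DAG that represents the distribution [2], [3]. With sufficient data, BIC selects a representation with the fewest parameters [4], [5]. Least squares, the loss of NOTEARS [6], selects a true order when the noise variances are equal [7]. A hard prior restricts the orders available to each score.

Arc reversal [8] and reordering algorithms [9], [10] compute the edges added by a *given* change of order. Hiding variables is also known to connect their children to one another and to further parents [11], [12]. Our upper bounds use this last mechanism.

### B. Imperfect Priors

Hard structural restrictions were developed in [13], and the effects of background knowledge have been studied empirically [1], [14], [15]. Hiremath et al. [16] point out that constraints from a misleading expert can cause unbounded error. Scutari et al. [17] bound the data needed to overturn a wrong soft prior. The closest theoretical results are Lemmas 1 and 2 of [1], which give conditions under which an order-reversed prior produces a quasi-circle.

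### C. Challenges and Contributions

To our knowledge, neither a sharp bound for one wrong prior nor its amplification by correct priors has been established. The difficulty is that the learner may choose any order consistent with the priors. A lower bound must therefore exclude every distant rearrangement. We construct networks in which every way of avoiding the local cost incurs an arbitrarily large cost elsewhere. Making that second cost slightly cheaper in parameters gives the exponential bound.

## III. Preliminary

### A. Background

Let $G$ be the true DAG on $n$ nodes. The distribution is strictly positive, and its conditional independences are exactly the d-separations of $G$. Every DAG has Gaussian and binary distributions with this property [18], [19].

The *family* of $v$ is $Fa(v)=Pa(v)\cup\{v\}$. The *degree* of $v$ counts its parents and children. The ancestor set $An(Z)$ includes $Z$. The *moral graph* joins two nodes when they belong to a common family.

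An *I-map* is a DAG according to which the distribution factorizes. A prior set $P$ is an acyclic set of directed edges. An I-map containing $P$ is called *admissible*. We study three learners.

- **Gaussian BIC** returns an admissible DAG with the fewest edges.
- **Binary BIC** returns an admissible DAG $H$ minimizing $\dim H=\sum_v2^{|Pa_H(v)|}$.
- **Least squares** minimizes $\sum_v\mathbb E\big(X_v-\sum_{u\in Pa_H(v)}W_{uv}X_u\big)^2$ over weights $W$ and DAGs $H\supseteq P$.

The first two are the large-sample limits of exact BIC search [4], [5]. Hill-climbing with a locally consistent score also ends at an admissible DAG in this limit. Indeed, if no edge addition helps, each node is d-separated from its other non-descendants by its learned parents.

### B. Terminology

For an order $\pi$, let $G_\pi$ contain $u\to v$ when $u$ is earlier than $v$ and the two are dependent given the other predecessors of $v$. This graph is an I-map [3, Lemma 2.1]. By the local Markov property, it is contained in every I-map having $\pi$ as a topological order.

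Let $A_v$ be the set of ancestors in $G$ of $v$ and its predecessors. Let $M_v$ be the moral graph of $G[A_v]$.

**Lemma 1 (Path criterion).** For $u$ earlier than $v$, the edge $u\to v$ is in $G_\pi$ if and only if $M_v$ has a path between them whose inner nodes are all later than $v$.

This is the moralization criterion [20] applied to the definition of $G_\pi$. It is the directed analogue of the fill-path lemma [21].

In particular, every I-map contains all true adjacencies. Its other edges are *spurious*. Their number is the *damage*

$$D(H)=|E(H)|-|E(G)|.$$

We do not count reversed edges, since a whole chain can be reversed without leaving its Markov equivalence class.

### C. Classification of Priors

A prior is *correct* if it is an edge of $G$, and *wrong* otherwise. Following [1], a wrong prior $Y\to X$ is *order-reversed* if $X\in An(Y)$. It is *reversed direct* if $X$ is a parent of $Y$.

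**Definition (Reach).** The reach of $P$ consists of the heads of the wrong priors and all nodes reachable from them along priors.

Every node in the reach is the head of a prior, so the reach has at most $|P|$ nodes.

## IV. Method

### A. Postponing the Reach Bounds the Damage

**Lemma 2 (Postponement changes only nearby nodes).** Let $U=An(U)$ and $S\subseteq U$. Let $\pi$ list $U\setminus S$, then $S$, then the remaining nodes. Within the first and third parts, use a fixed topological order of $G$.

Let $B=\{c_1,c_2,\dots\}$ be the children of $S$ in $U\setminus S$, in order. Let $e_{\rm in}$ and $e_{\rm out}$ count the edges of $G[U]$ entering and leaving $S$. Suppose $\mu\ge1$ bounds $|Fa(c)\setminus S|$ for every $c\in B$ except possibly the last. Then, in $G_\pi$:

1. Nodes outside $S\cup B$ keep their true parents.
2. Every parent of a node of $S\cup B$ is a moral neighbor of a node of $S$.
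3. At most $\mu\binom{e_{\rm in}+e_{\rm out}}2$ spurious edges point into $B$.

**Proof of Lemma 2.** If $v\notin U$, then $A_v$ contains neither a later node nor a child of $v$. By Lemma 1, $v$ keeps its parents.

If $v\in U$, the nodes of $A_v$ later than $v$ all lie in $S$. This gives claim 2 for $v\in S$.

For $v\in U\setminus S$, the set $A_v$ contains no child of $v$. A path in Lemma 1 therefore enters $v$ through a true parent. If no such parent lies in $S$, the path has no inner node. This proves claim 1.

For $v=c_j$, a spurious parent is adjacent in $M_v$ to a node of $S$. It is thus a parent of $S$ or belongs to $Fa(c_i)\setminus S$ for some $i<j$. The true parents of $c_j$ share a family with a node of $S$, which completes claim 2. There are at most $e_{\rm in}+(j-1)\mu$ spurious parents. Summing over $j\le|B|\le e_{\rm out}$ proves claim 3. ∎

Expanding (1) gives the form that we will use in both directions:

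$$F=(\Delta-1)\binom b2+(\beta-b)+\sum_{j=1}^{k-1}\big[(\Delta-1)(jd+1)+1\big]. \tag{2}$$

**Lemma 3 (Upper bound for one wrong prior).** Suppose $Y\to X$ is the only wrong prior and the reach has at most $k$ nodes. Then some admissible $H$ has $D(H)\le F$. At most $2b$ of its parent sets differ from those of $G$, and each of these has size at most $\beta$. If no node of the reach is a parent of $Y$, then $D(H)\le F-k+1$.

**Proof of Lemma 3.** If $X\notin An(Y)$, simply add $Y\to X$ to $G$.

Otherwise, let $U=An(Y)$, and let $S$ be the part of the reach inside $U$. Since $P$ is acyclic, $Y\notin S$. List $S$ topologically as $s_1=X,s_2,\dots,s_m$, where $m\le k$. Every prior points forward in the order of Lemma 2. Hence $H=G_\pi\cup\{Y\to X\}$ is admissible.

Work in $G[U]$, with moral graph $M$. Every node of $S$ except $X$ has a parent in $S$, so

$$e_{\rm in}+e_{\rm out}\le m\Delta-2(m-1)\le b.$$

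Thus $|S\cup B|\le2b$. Every node except $Y$ has a child, and hence at most $\Delta-1$ parents. Put $\eta=1$ if $Y\in B$, and $\eta=0$ otherwise.

*Edges into $B$.* If $Y\in B$, it is the last node of $B$. Lemma 2 therefore applies with $\mu=\Delta-1$. At most $(\Delta-1)\binom b2$ spurious edges point into $B$.

*Edges into $X$.* The parents of $X$ are $Y$ and the moral neighbors of $S$ outside $S$. Their number is at most

$$e_{\rm in}+(\Delta-1)e_{\rm out}+1\le\beta. \tag{3}$$

The added one accounts for the possible extra parent of $Y$ when $\eta=1$, and for $Y$ itself when $\eta=0$. By Lemma 2, (3) also bounds the parent sets of nodes in $B$.

*Edges into $s_t$, for $t\ge2$.* Let $C$ be the component of $s_t$ in $M[\{s_t,\dots,s_m\}]$. By Lemma 1, the parents of $s_t$ are the neighbors of $C$ outside $C$.

Put $i=|C|$. Let $I$ and $O$ be the sums of the in-degrees and out-degrees of the nodes of $C$. Then $I\ge i$ and $I+O\le i\Delta$. If $C$ has $g$ children outside itself, exactly $i+g$ families meet $C$. The incidence graph between $C$ and these families is connected and has $i+O$ edges. Therefore

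$$g\le O-i+1\le i(\Delta-1)-I+1.$$

The families can be listed so that each meets an earlier one. Their union thus has at most $1+I+(\Delta-1)g+\eta$ nodes. Removing $C$ and using $I\ge i$ gives

$$|Pa_H(s_t)|\le1+\eta+(\Delta-1)(id+1)\le\beta, \tag{4}$$

where $i\le m-t+1$.

*Total.* At least $(m-1)+e_{\rm in}+e_{\rm out}$ of the edges counted in (3) and (4) are true adjacencies. The number of spurious edges into $S$ is consequently at most

$$d\,e_{\rm out}+1+\sum_{j=1}^{m-1}\big[(\Delta-1)(jd+1)+\eta\big].$$

Since $d\,e_{\rm out}+1\le\beta-b$, both damage bounds follow from (2). ∎

### B. Correct Priors Amplify a Wrong Prior

We now construct a network that attains Lemma 3.

**Definition (Comb).** A comb of length $N$ is a directed path $v_0\to\dots\to v_N$, called its *shaft*, together with a private extra parent $t_i$ of each $v_i$ for $i\ge1$. Its *start* is $v_0$ and its *end* is $v_N$.

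**Definition (Harp).** A *branch* consists of $\Delta-1$ combs of length $N$. One is called the *string*. The ends of the other $d$ *side combs* are parents of the start of the string. The harp is assembled as follows.

1. Take a *spine* $X=s_1\to\dots\to s_k$ and an edge $s_k\to Y$.
2. Attach $d$ branches to each spine node, and one more to $s_1$. A branch is attached by an edge into the start of its string. Number these $b-1$ branches along the spine.
3. Take a path $z_1\to\dots\to z_{b-1}$. Make the end of string $i$ a parent of $z_i$.
4. Take $\Delta-1$ further combs whose ends are parents of $Y$. Make $z_{b-1}$ a parent of the start of one of them.

The priors are the $k-1$ spine edges, which are correct, and the wrong edge $Y\to X$.

The harp has maximum degree $\Delta$ and no triangles. Every node is an ancestor of $Y$. Each string lies on a long quasi-circle ending at $Y$.

**Lemma 4 (The harp has no cheap repair).** If $H$ is admissible for the harp and $D(H)<N$, then $D(H)\ge F$ and $|Pa_H(X)|\ge\beta$.

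**Proof of Lemma 4.** Fix a topological order $\pi$ of $H$. The nodes $Y,s_1,\dots,s_k$ occur in this order. We first prove:

$(\ast)$ *If the end of a comb lies in $A_v$, some node of its shaft is earlier than $v$.*

Otherwise, for each $i$, let $u$ be the later of $v_{i-1}$ and $t_i$. Then $u$ is not earlier than $v$, so $v_i\in A_u$. Hence $v_{i-1}$ and $t_i$ are adjacent in $M_u$, and therefore in $H$. This gives $N$ spurious edges, a contradiction.

Let $c_i$ be the earliest shaft node of string $i$. By $(\ast)$, it is earlier than $Y$. Put $c_b=Y$. We count two groups of edges.

*(a) Edges between branches.* Suppose $c_i$ is earlier than $c_j$. From $c_j$, walk backward along its string to the spine. If $j=b$, use the edge between $Y$ and $s_k$. Continue along the spine to the node $s$ carrying branch $i$.

Every node visited after $c_j$ is later than $c_j$. Each is an ancestor of $c_i$ or $c_j$, so the walk lies in $M_{c_j}$. It can be continued in $\Delta-1$ ways.

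- Follow string $i$ forward toward $c_i$.
- Take the moral edge from $s$ to the end of one of the $d$ side combs of branch $i$, and follow that shaft backward. This moral edge is present because the start of string $i$ lies in $A_{c_j}$.

Each continuation meets a node earlier than $c_j$, by the choice of $c_i$ or by $(\ast)$. By Lemma 1, the first such node is a parent of $c_j$.

These $\Delta-1$ parents lie in different combs, and none is adjacent to $c_j$ in $G$. Summing over all pairs gives $(\Delta-1)\binom b2$ spurious edges.

*(b) Edges into the spine.* The graph $M_{s_t}$ is the full moral graph. From $s_t$, walk forward along the spine and use the same continuations. This gives $s_t$ the following parents:

- one in each comb of each branch attached at $s_t,\dots,s_k$;
- one in each of the $\Delta-1$ combs feeding $Y$;
- the node $Y$ itself.

For $t=1$, these number $\beta$. For $t\ge2$, they number $(\Delta-1)(jd+1)+1$, where $j=k-t+1$.

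Only $b$ true edges join the spine to the rest of the graph. Subtracting them and adding group (a) gives (2). ∎

**Theorem 1 (Exact worst case under Gaussian BIC).** For all $k\ge1$ and $\Delta\ge3$, the largest damage under Gaussian BIC from at most $k$ priors, one of them wrong, is exactly $F(k,\Delta)$. The lower bound holds for every admissible output on a triangle-free network.

**Proof of Theorem 1.** Apply Lemma 3, and Lemma 4 with $N=F$. ∎

The wrong prior in the harp is reversed direct when $k=1$. For larger $k$, it can be made so by replacing $s_k\to Y$ with $s_1\to Y$ and moving one branch from $s_1$ to $s_k$. The same count then gives at least $F-k+1$ spurious edges.

The next theorem shows that further errors add little to the worst case.

**Theorem 2 (One wrong prior is almost as bad as all wrong).** Suppose $w$ priors are wrong and the reach has $m$ nodes. The damage under Gaussian BIC is at most

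$$\tfrac12m^2\Delta^3+m^2\Delta^2+w.$$

In particular, any $k$ priors cause damage at most $(1+O(1/\Delta))F(k,\Delta)$, uniformly in $k$.

**Proof of Theorem 2.** Apply Lemma 2 with $U$ the whole node set and $S$ the reach, ordered consistently with $P$. A prior with its head outside $S$ is correct and has its tail outside $S$. Thus all priors point forward.

With $\mu=\Delta$, at most $\Delta\binom{m\Delta}2$ spurious edges enter $B$. Moral degrees are at most $\Delta^2$, so each node of $S\cup B$ has at most $m\Delta^2$ parents. Adding the $w$ wrong priors proves the bound.

For the last claim, use $m,w\le k$ and $F\ge\frac12k^2(\Delta-2)(\Delta-1)^2$. ∎

### C. Binary BIC Leads to Exponential Damage

A binary node with $\beta$ parents costs $2^\beta$ parameters. The learner may accept very many spurious edges elsewhere to avoid that cost.

We use the following theorem of Chickering [5, Theorem 4]. If every d-separation of $H$ holds in $G$, then $H$ is obtained from $G$ by edge additions and covered edge reversals. A covered reversal exchanges two in-degrees, and an addition raises the dimension by at least one. Thus every I-map satisfies

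$$D(H)\le\dim H-\dim G. \tag{5}$$

**Theorem 3 (Worst case under binary BIC).** With at most $k$ priors, one of them wrong, the damage under binary BIC is at most $\beta2^\beta$. For every $k\ge1$ and $\Delta\ge3$, there is an instance on which every optimum has damage at least $c\,2^\beta/\beta$. Here $c>0$ is an absolute constant.

**Proof of Theorem 3.** The DAG of Lemma 3 has dimension at most $\dim G+2b\,2^\beta$. Since $2b\le\beta$, inequality (5) gives the upper bound.

For the lower bound, we give the harp an admissible DAG with small parent sets. List its nodes as follows.

- Group 0 consists of $Y$, placed first, and the starts and ends of the combs feeding $Y$.
- For $i=1,\dots,b-1$, group $i$ consists of the spine node carrying branch $i$ if it is not yet listed, the starts and ends of that branch's combs, and $z_i$.
- Finally, list the interior of each comb in the order $t_1,v_1,t_2,\dots,v_{N-1},t_N$.

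All priors point forward, and every $M_v$ is the full moral graph. By Lemma 1, $t_i$ has parents among $\{v_{i-1},v_N\}$. An interior node $v_i$ has parents among $\{v_{i-1},t_i,v_N\}$.

For $i\ge2$, consider groups $1,\dots,i-1$ together with the interiors of their combs. Only two of these nodes have moral neighbors outside this set: $z_{i-1}$ and the last listed spine node. A node of group $i$ therefore has parents only in group 0, in group $i$, and among those two nodes.

Each group has at most $2\Delta$ nodes, and group 0 has $2\Delta-1$. So every grouped node has at most $4\Delta$ parents, allowing for the prior $Y\to X$. There are $b$ groups and $b(\Delta-1)$ combs. The resulting admissible DAG has dimension less than

$$b\Delta\,(16N+2^{4\Delta+1}).$$

Choose $N=\lfloor2^\beta/(16b\Delta)-2^{4\Delta-3}\rfloor$. Since $b\Delta\le2\beta$ and $\Delta\le\sqrt\beta+1$, we have $N\ge2^\beta/(64\beta)$ for all sufficiently large $\beta$.

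Every optimum now has dimension below $2^\beta$, so it gives $X$ fewer than $\beta$ parents. Lemma 4 forces its damage to be at least $N$. In the finitely many remaining cases, the harp with $N=1$ forces damage at least one, and we decrease $c$ accordingly. ∎

This harp has $n=\Theta(\beta N)$ nodes. Thus, even at degree three, one wrong prior and $O(\log n)$ correct priors can produce $\Omega(n/\log n)$ spurious edges.

### D. Least Squares Leads to Unbounded Damage

**Theorem 4 (A lone wrong prior can make the output dense).** For every $h\ge3$, there is a linear Gaussian model on $n=2h+1$ nodes in which one reversed direct prior gives every least-squares optimum at least $h(h-2)$ spurious edges. The model has maximum degree three, unit noise variances, and coefficients in $[1/400,1/3]$.

**Proof of Theorem 4.** Take a path $u_1\to\dots\to u_{2h}$ and chords $u_i\to u_{i+h}$ for $i\le h$, with coefficients in $[1/4,1/3]$. Add $u_1\to Y$ and $u_{2h}\to Y$, with coefficients in $[1/400,1/200]$. Almost every such choice is faithful [18], and we fix one. The prior is $Y\to u_1$.

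By induction, each $u_i$ has standard deviation at most 3. The part of $Y$ explained by its parents therefore has variance $\sigma\le0.0009$.

For a given order, let $\omega_v$ be the variance of $v$ conditional on its predecessors. The best loss for this order is $\sum_v\omega_v$. As in the determinant argument of [7], we use $\prod_v\omega_v=\det\Sigma=1$. The loss therefore equals

$$n+\sum_v\phi(\omega_v),\qquad \phi(x)=x-1-\ln x\ge0.$$

The order $\pi_0=(Y,u_1,\dots,u_{2h})$ has $\omega_Y=1+\sigma$ and $\omega_{u_i}\le1$. Its loss is at most $n+\sigma$.

Any other order respecting the prior has a first misplaced node $u_i$. Its predecessors are $u_1,\dots,u_j$ for some $0\le j\le i-2$, and possibly $Y$. The noises of $u_i$ and $u_{i-1}$ give

$$\operatorname{Var}(u_i\mid u_1,\dots,u_j)\ge17/16.$$

Since $Y$ has independent unit noise, its squared conditional correlation with $u_i$ is at most $\sigma/(1+\sigma)$. Hence $\omega_{u_i}\ge17/(16(1+\sigma))>1.06$. This gives $\phi(\omega_{u_i})>0.0017>\sigma$, so $\pi_0$ is the only optimal order.

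Every optimum thus has the regression weights of $\pi_0$, whose support is $G_{\pi_0}$. For $i\le h$ and $i+1<j<i+h$, the path $u_i,u_{i+h},u_{i+h-1},\dots,u_j$ satisfies Lemma 1. These paths give $h(h-2)$ spurious edges. ∎

On the same instance, Gaussian BIC adds at most $F(1,3)=10$ edges. Theorem 4 concerns the population loss without a penalty or threshold, and many of the spurious coefficients may be small.

## V. Detection and Screening of Amplified Errors

### A. Quasi-circles Can Blame the Correct Priors

**Corollary 1 (Only the correct priors are flagged).** For all $k\ge2$ and $\Delta\ge3$, there is a triangle-free instance with one wrong and $k-1$ correct priors that has the following property. In every Gaussian BIC optimum, each correct prior lies in at least $(\Delta-1)^2$ triangles, and the wrong prior lies in none.

**Proof of Corollary 1.** Take a harp with $N>F$. Replace the edge $s_k\to Y$ by one more branch at $s_k$, and lengthen the $z$-path to receive it.

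Apply the count of Lemma 4 to the $b$ branches. The new branch replaces $Y$ in group (a), and replaces the combs feeding $Y$ in group (b). Of the $k$ edges from $Y$ to the spine, only the prior remains. This gives $F-k+1$ spurious edges. By Lemma 3, an optimum has no others.

Apart from the prior, none of these edges touches $Y$ or a true neighbor of $Y$. Hence $X$ and $Y$ have no common neighbor.

Now consider a prior $s_t\to s_{t+1}$. Group (b) gives $s_{t+1}$ at least $(\Delta-1)^2$ parents outside the spine. For each such parent $u$, extend its path by the edge from $s_{t+1}$ to $s_t$. All inner nodes are later than both $u$ and $s_t$. The later endpoint follows $Y$, so Lemma 1 applies with the full moral graph. Thus $u$ is adjacent to $s_t$, closing a triangle. ∎

On this instance, Algorithm 1 of [1] returns exactly the set of correct priors.

### B. Randomly Selected Correct Priors

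The experiments of [1] draw correct priors at random, and amplification also occurs under random selection. Fix one wrong prior, and select each true edge independently with probability $q\in(0,1)$. If the resulting set is cyclic, discard correct priors by any rule until it is acyclic.

**Corollary 2 (Critical proportion of correct priors).** The expected damage under Gaussian BIC is bounded over all such instances of maximum degree $\Delta$ if and only if $q<1/(\Delta-1)$.

**Proof of Corollary 2.** The reach is dominated by a branching process with $\operatorname{Bin}(\Delta,q)$ offspring at the root and $\operatorname{Bin}(\Delta-1,q)$ offspring elsewhere. For $q(\Delta-1)<1$, its total size has a finite second moment. Theorem 2 then bounds the expected damage.

For the converse, replace the spine by a full $(\Delta-1)$-ary tree of depth $h$, directed away from $X$. Attach one branch to each leaf, and include no edge from the tree to $Y$. Let $Z$ count the leaves reached from $X$ by selected edges.

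A cycle of priors must contain a whole string shaft, so its probability tends to zero as $N\to\infty$. When there is no cycle, group (a) of Lemma 4 applies to the $Z$ reached branches. The damage is then at least $\min\{N,\binom Z2\}$.

With $\rho=q(\Delta-1)\ge1$, counting pairs of leaves gives

$$\mathbb E\binom Z2=\binom{\Delta-1}2q^2\rho^{h-1}(1+\rho+\dots+\rho^{h-1}).$$

This tends to infinity with $h$. ∎

### C. Screening by Breaking Chains

The BIC upper bounds depend on correct priors only through the reach. The reach can be limited without any data. For $r=2$, the following rule is the standard random directed cut.

> **Algorithm 1: Chain Breaking**
>
> **Input:** A prior set $P$ and an integer $r\ge2$.
>
> 1. Give each node an independent uniform label $\ell(v)\in\{1,\dots,r\}$.
> 2. Keep a prior $u\to v$ exactly when $\ell(u)<\ell(v)$.
> 3. Run the learner with the retained priors.

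**Theorem 5 (Screening bounds the amplification).** Algorithm 1 retains each prior with probability $(r-1)/(2r)$. Suppose $P$ has $w$ wrong priors and any number of correct ones. Put $m=w(1+\Delta+\dots+\Delta^{r-2})$. For every outcome of the labels, the damage is at most

- $\frac12m^2\Delta^3+m^2\Delta^2+w$ under Gaussian BIC;
- $m(\Delta+1)2^{m\Delta^2+w}$ under binary BIC.

For $r=2$ and $w=1$, the Gaussian bound improves to $F(1,\Delta)$.

**Proof of Theorem 5.** The retention probability follows by symmetry.

Each node in the retained reach is reached from the head of a retained wrong prior using correct priors only. That head has label at least 2, so the path has at most $r-2$ edges. The reach therefore has at most $m$ nodes.

Theorem 2 gives the Gaussian bound. The DAG in its proof changes at most $m(\Delta+1)$ parent sets, each to a set of size at most $m\Delta^2+w$. Inequality (5) then gives the binary bound. The last claim is Lemma 3 with $k=1$. ∎

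## VI. Numerical Illustration

### A. Values of the Bounds

Table I evaluates the formulas; no simulations were run. The first entry in each cell is the exact Gaussian worst case $F$. The second is the exponent $\beta$ of the binary worst case.

**Table I. Values of $F$ / $\beta$ for one wrong prior**

| Correct priors | $\Delta=3$ | $\Delta=4$ | $\Delta=5$ |
|---|---|---|---|
| 0 | 10 / 7 | 27 / 13 | 56 / 21 |
| 1 | 22 / 9 | 68 / 19 | 154 / 33 |
| 4 | 82 / 15 | 299 / 37 | 736 / 69 |
| 9 | 262 / 25 | 1044 / 67 | 2666 / 129 |

These are worst cases with sufficient data. They are compatible with the gains reported in [1], where correct priors can also offset sampling and search errors.

### B. Future Work

Three questions remain open. The exact Gaussian worst case with several wrong priors is determined here only up to the factor in Theorem 2. We do not know whether a data-free rule can bound the amplification at every degree while retaining a fixed fraction of priors above one half. Finally, the sample size needed for the worst-case damage to appear has not been quantified.

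## VII. Conclusions

In a network of bounded degree, a lone wrong prior causes bounded damage under BIC, but it can make the least-squares solution dense. Correct priors amplify the damage quadratically under Gaussian BIC and exponentially under binary BIC. A high proportion of correct priors therefore gives no worst-case protection, and the resulting triangles may point only to the correct priors. Under BIC, the damage is controlled by the number of nodes that the priors tie to a wrong edge, and this number can be limited before learning begins.
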